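# A short proof of the existence of Nash equilibrium for distributionally robust chance-constrained games with bounded mean-covariance uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite $n$-player games with random payoffs, where each player maximizes the payoff level that he reaches with a prescribed probability under every distribution in an uncertainty set. Singh, Jouini and Lisser proved that a mixed strategy Nash equilibrium exists for three uncertainty sets defined by means and covariance matrices. We give one short proof for all three sets and all confidence levels. It consists of a moment-preserving modification of a random vector and an application of Brouwer's theorem. It needs no duality, no sharp probability inequality and no closed form of the payoffs. For confidence levels below one, it applies to every nonempty bounded set of admissible mean-covariance pairs.

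**Keywords** Distributionally robust chance-constrained games · Nash equilibrium · Moment uncertainty · Brouwer fixed point theorem.

## 1 Introduction

Finite games with deterministic payoffs have equilibria in mixed strategies, as von Neumann [13] proved for two-player zero sum games and Nash [12] proved in general. When the payoffs are random, a player may judge a strategy profile by the level that his payoff reaches with a prescribed probability. If he requires this for every distribution in an uncertainty set, the result is a distributionally robust chance-constrained game. Singh, Jouini and Lisser [16] (see also [17]) proved that such a game has an equilibrium in three cases: known mean and covariance, polytopic uncertainty on both, and known mean with an upper bound on the covariance.

Their proof first evaluates the payoffs. The first two cases use the worst-case value-at-risk formulas of El Ghaoui et al. [5]. The third also needs strong duality for a moment problem and the S-lemma. The resulting functions are shown to be continuous and concave in a player's own strategy, and Kakutani's theorem is applied.

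Other known results shorten this route. The shortest version that we know reduces the problem to one dimension by the projection property of Popescu [15], applies Cantelli's inequality together with its sharpness, and optimizes over the admissible moments; see [3, 19] for such evaluations. It then ends with an existence theorem for concave games. Concavity can also be drawn from the theorems that identify worst-case value-at-risk with worst-case conditional value-at-risk [14, 20].

In this paper, we use none of these results and never evaluate a worst-case probability. We show directly that a player's payoff is his worst payoff over the *heavy atoms* of his uncertainty set. These are the points to which some admissible distribution gives more mass than the failure probability he tolerates. We only need to know that such points exist and form a bounded set. An equilibrium then comes from a fixed point of an explicit continuous map. The three cases need no separate treatment, and the admissible moments need not form a convex or closed set. Apart from elementary probability, the proof rests on Brouwer's theorem and the nearest-point projection.

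Several of the underlying ideas are known. Moving the mass of a region to its barycenter is used by Han et al. [8], and it underlies the closedness under concentration of Pesenti et al. [14], which is the closest precedent for Lemma 1. Concentrating mass at one point, and adjusting a variance with a small distant mass, are familiar devices in the study of Chebyshev inequalities [2, 10]. For known moments, a representation of the payoff as a minimum over an ellipsoid appears in [5]. Games whose payoffs are worst cases over a bounded set are the robust games of Aghassi and Bertsimas [1], who proved existence by Kakutani's theorem. We prove that step directly, giving each player an adversary as in [6, 11] and using the projection map familiar from variational inequalities [9] and finite games [7]. Our contribution is the description of the payoff by heavy atoms and the short existence proof that it gives.

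Section 2 sets out the game. Section 3 proves the general theorem and deduces the three theorems of [16]. Section 4 concludes.

## 2 The model

We follow the notation of [16]. The set of players is $I=\{1,\dots,n\}$. Player $i$ has a nonempty finite action set $A_i$, and $X_i$ is the simplex of probability distributions on $A_i$. Put $A=\prod_i A_i$, $X=\prod_i X_i$ and $d=|A|$. The subscript $-i$ refers to the players other than $i$, so $(\nu_i,\tau_{-i})$ is the profile obtained from $\tau\in X$ when player $i$ switches to $\nu_i$. A profile $\tau$ induces the probability vector $\eta^\tau\in\mathbb R^d$ given by

$$\eta^\tau(a)=\prod_{j\in I}\tau_j(a_j),\qquad a\in A .$$

The payoff vector $r_i$ of player $i$ is a random vector in $\mathbb R^d$. Its distribution lies in a set $\mathcal D_i$ of Borel probability measures. At confidence level $\alpha_i\in[0,1]$, his payoff is

$$u_i^{\alpha_i}(\tau)=\sup\Big\{v\in\mathbb R \;\Big|\; \inf_{F\in\mathcal D_i}P_F\big(r_i^T\eta^\tau\ge v\big)\ge\alpha_i\Big\},\tag{1}$$

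with $\sup\emptyset=-\infty$.

**Definition 1 (Nash equilibrium)** Given $\alpha\in[0,1]^n$, a profile $\tau\in X$ is a Nash equilibrium if

$$u_i^{\alpha_i}(\nu_i,\tau_{-i})\le u_i^{\alpha_i}(\tau)\qquad\text{for all } i\in I,\ \nu_i\in X_i .$$

**Definition 2 (Bounded moment set)** A nonempty set $\mathcal D$ of distributions on $\mathbb R^d$ is a *bounded moment set* if

1. $\sup_{F\in\mathcal D}\mathbb E_F\|r\|^2<\infty$, where $\|\cdot\|$ is the Euclidean norm;
2. every distribution with the same mean and covariance matrix as a member of $\mathcal D$ belongs to $\mathcal D$.

Since $\mathbb E\|r\|^2=\|\mathbb E r\|^2+\operatorname{tr}\operatorname{Cov}(r)$, these are the sets obtained by confining the pair (mean, covariance) to a nonempty bounded set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive semidefinite.

## 3 Existence of Nash equilibrium

We use two standard facts about a nonempty compact convex subset $C$ of a Euclidean space [9, Chapter I]. First, every continuous map from $C$ to itself has a fixed point (Brouwer's theorem). Second, the map $\Pi_C$ that sends a point to its nearest point in $C$ is continuous, and

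$$x=\Pi_C(x+w)\quad\Longrightarrow\quad w^Ty\le w^Tx\ \text{ for all } y\in C.\tag{2}$$

### 3.1 Distribution in a bounded moment set

For $\alpha_i\in(0,1)$, define the set of heavy atoms of player $i$ by

$$S_i=\big\{z\in\mathbb R^d \;\big|\; F(\{z\})>1-\alpha_i\ \text{ for some } F\in\mathcal D_i\big\},$$

and let $K_i$ be its closed convex hull.

**Lemma 1** *If $\mathcal D_i$ is a bounded moment set and $\alpha_i\in(0,1)$, then $K_i$ is nonempty and compact, and*

$$u_i^{\alpha_i}(\tau)=\min_{z\in K_i}z^T\eta^\tau\qquad\text{for all }\tau\in X.\tag{3}$$

*Proof* Fix $\tau\in X$ and $v\in\mathbb R$, and let $H=\{x\in\mathbb R^d\mid x^T\eta^\tau<v\}$. The level $v$ violates the constraint in (1) exactly when $F(H)>1-\alpha_i$ for some $F\in\mathcal D_i$. We claim that

$$F(H)>1-\alpha_i\ \text{ for some }F\in\mathcal D_i\quad\Longleftrightarrow\quad H\cap S_i\ne\emptyset.\tag{4}$$

The implication from right to left holds because $F(H)\ge F(\{z\})$ for $z\in H$.

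For the converse, let $r$ have distribution $F\in\mathcal D_i$ with $F(H)>1-\alpha_i$, and put $z=\mathbb E[r\mid r\in H]$. Averaging the inequality $r^T\eta^\tau<v$ over the event $\{r\in H\}$ gives $z\in H$. Choose $\delta\in(0,1)$ with $(1-\delta)F(H)>1-\alpha_i$. Let $\xi$ be independent of $r$, equal to $\delta^{-1/2}$ with probability $\delta$ and to $0$ otherwise, so that $\mathbb E[\xi^2]=1$. Define

$$r'=\begin{cases}z+\xi\,(r-z)&\text{if } r\in H,\\ r&\text{if } r\notin H.\end{cases}$$

By independence,

$$\begin{aligned}\mathbb E[r'\mid r\in H]&=z+\mathbb E[\xi]\;\mathbb E[r-z\mid r\in H]=z,\\ \operatorname{Cov}(r'\mid r\in H)&=\mathbb E[\xi^2]\;\mathbb E\big[(r-z)(r-z)^T\mid r\in H\big]=\operatorname{Cov}(r\mid r\in H).\end{aligned}$$

Thus $r'$ and $r$ have the same first and second moments on the event $\{r\in H\}$, and they coincide outside it. They therefore have the same mean and covariance, so the distribution of $r'$ belongs to $\mathcal D_i$. Since $P(r'=z)\ge(1-\delta)F(H)>1-\alpha_i$, we get $z\in S_i$. This proves (4).

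By (4), the feasible levels $v$ in (1) are exactly the lower bounds of $\{z^T\eta^\tau\mid z\in S_i\}$. Hence $u_i^{\alpha_i}(\tau)=\inf_{z\in S_i}z^T\eta^\tau$.

The set $S_i$ is nonempty by (4), because for any fixed $F\in\mathcal D_i$ we have $F(H)\to1>1-\alpha_i$ as $v\to\infty$. It is bounded, because every $z\in S_i$ satisfies $(1-\alpha_i)\|z\|^2\le\sup_{F\in\mathcal D_i}\mathbb E_F\|r\|^2$. So $K_i$ is nonempty and compact. A linear function has the same infimum on a set and on its closed convex hull, which gives (3). $\square$

**Theorem 1** *Suppose that $\mathcal D_i$ is a bounded moment set for every $i\in I$. Then the finite game with payoffs (1) has a mixed strategy Nash equilibrium for every $\alpha\in[0,1)^n$. The value $\alpha_i=1$ may also be allowed for each player $i$ such that some member of $\mathcal D_i$ has a positive definite covariance matrix.*

*Proof* If $\alpha_i=0$, then $u_i^{\alpha_i}\equiv+\infty$. If $\alpha_i=1$, then by hypothesis and Definition 2, $\mathcal D_i$ contains a nondegenerate normal distribution. Under it $P(r_i^T\eta^\tau\ge v)<1$ for all $v$ and $\tau$, because $\eta^\tau\ne0$. Hence $u_i^{\alpha_i}\equiv-\infty$. In both cases player $i$ satisfies Definition 1 at every profile, and we put $K_i=\{0\}$. For all other players, take $K_i$ from Lemma 1.

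For $z_i\in K_i$, let $g_i(\tau_{-i},z_i)\in\mathbb R^{|A_i|}$ be the vector whose $a_i$-th entry is $\sum_{a_{-i}}z_i(a_i,a_{-i})\prod_{j\ne i}\tau_j(a_j)$. Then

$$g_i(\tau_{-i},z_i)^T\nu_i=z_i^T\eta^{(\nu_i,\tau_{-i})}\qquad\text{for all }\nu_i\in X_i .$$

The formulas

$$\tau_i\mapsto\Pi_{X_i}\big(\tau_i+g_i(\tau_{-i},z_i)\big),\qquad z_i\mapsto\Pi_{K_i}\big(z_i-\eta^\tau\big),\qquad i\in I,$$

define a continuous map from the nonempty compact convex set $X\times K_1\times\dots\times K_n$ to itself. Let $(\tau,z_1,\dots,z_n)$ be a fixed point. By (2), $\tau_i$ maximizes $\nu_i\mapsto z_i^T\eta^{(\nu_i,\tau_{-i})}$ on $X_i$, and $z_i$ minimizes $z\mapsto z^T\eta^\tau$ on $K_i$. Together with (3), this gives

$$u_i^{\alpha_i}(\nu_i,\tau_{-i})\;\le\; z_i^T\eta^{(\nu_i,\tau_{-i})}\;\le\; z_i^T\eta^\tau\;=\;u_i^{\alpha_i}(\tau)$$

for every player with $\alpha_i\in(0,1)$ and every $\nu_i\in X_i$. Hence $\tau$ is a Nash equilibrium. $\square$

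*Remark 1* At $\alpha_i=0$, the closed forms in [16] give the worst-case mean $\inf_{F\in\mathcal D_i}\mathbb E_F[r_i]^T\eta^\tau$, whereas (1) gives $+\infty$. Theorem 1 holds under that convention too. For such a player, let $K_i$ be the closed convex hull of the bounded set $\{\mathbb E_F[r_i]\mid F\in\mathcal D_i\}$. Then (3) holds, and the last display of the proof applies to him as well.

### 3.2 Distribution with known moments, polytopic uncertainty or a covariance bound

The next statement contains Theorems 1, 2 and 3 of [16]. We write $\mathrm{Co}$ for the convex hull, $B\succ0$ when $B$ is positive definite, and $B\preceq C$ when $C-B$ is positive semidefinite.

**Theorem 2** *Suppose that, for each $i\in I$, the set $\mathcal D_i$ is of one of the following types, where the type may depend on $i$:*

1. *all distributions with mean $\mu_i$ and covariance matrix $\Sigma_i\succ0$;*
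2. *all distributions with mean in $\mathrm{Co}\{\mu_i^1,\dots,\mu_i^l\}$ and covariance matrix in $\mathrm{Co}\{\Sigma_i^1,\dots,\Sigma_i^l\}$, where every $\Sigma_i^k\succ0$;*
3. *all distributions $F$ with $\mathbb E_F[r_i]=\mu_i$ and $\mathbb E_F[(r_i-\mu_i)(r_i-\mu_i)^T]\preceq\Sigma_i$, where $\Sigma_i\succ0$.*

*Then the finite game with payoffs (1) has a mixed strategy Nash equilibrium for every $\alpha\in[0,1]^n$.*

*Proof* In each case, membership in $\mathcal D_i$ depends only on the mean and the covariance matrix. The means and the traces of the covariance matrices are bounded, and $\mathcal D_i$ contains a nondegenerate normal distribution. So Theorem 1 applies. $\square$

## 4 Conclusions

For a bounded moment set and a confidence level in $(0,1)$, a linear worst-case chance constraint holds exactly when the underlying inequality holds at every heavy atom. This fact and Brouwer's theorem prove the three existence theorems of [16] together. The same proof covers other bounded moment sets, such as that of Delage and Ye [4] without a support restriction. It does not produce closed forms of the payoffs, which remain useful for computing equilibria through mathematical programs [17]. It also does not cover uncertainty sets that fix the shape of the distribution, such as the elliptical model of [18].
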